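# The benefit of adaptivity in the knapsack problem with signed random item sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a stochastic knapsack problem in which items are started one at a time and their independent sizes may be negative, so that capacity can be regained. Suppose that each item fits in the empty knapsack with probability at least 1/2, and that its size, truncated above at the capacity, has nonnegative mean. We prove that a fixed list of items then earns a constant fraction of the profit of the best adaptive policy. For finitely supported sizes we find such a list in polynomial time. Without the condition on the means, the gap can be $n^{1-\epsilon}$. For individually feasible normal items with nonnegative means and a fixed reliability level in $(1/2,1)$, we determine the adaptive chance-constrained optimum up to constant factors. It is the value of the conic relaxation with the $\ell_2$ norm replaced by the weak $\ell_2$ norm.

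*Keywords:* Stochastic knapsack; Chance constraint; Adaptivity gap; Conic relaxation

## 1. Introduction

An instance consists of a capacity $B>0$ and $n$ items. Item $j$ has a profit $p_j\ge0$ and a real-valued random size $S_j$. The sizes are independent and their distributions are known. For a reliability level $1/2<\rho<1$, the chance-constrained knapsack problem asks for a most profitable set $T$ with

$$\Pr\Big(\sum_{j\in T}S_j\le B\Big)\ge\rho. \tag{1.1}$$

Goyal and Ravi [8] gave a PTAS for normal sizes. Their motivation was a planner who learns the cost of a project only after starting it.

Such a planner could also start the projects one after another. A *policy* repeatedly starts a new item or stops, using the sizes seen so far and possibly random coins. The *load* is the total size of the started items. If the load exceeds $B$, the knapsack *overflows*: the process ends, the last item earns nothing, and earlier profits are kept. Let $\mathsf{ADAPT}$ be the supremum of the expected profit over all policies. Let $\mathsf{ADAPT}_\rho$ be the supremum over policies that overflow with probability at most $1-\rho$. A *list*, or non-adaptive policy, fixes the sequence of items in advance.

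For nonnegative sizes, Dean, Goemans and Vondrák [6] proved that some list earns at least $\mathsf{ADAPT}/4$. Their theory does not cover normal sizes, or any project that may return more than it consumes, and the difference is substantial. Take $B=1$ and $n$ items of unit profit whose sizes are $\pm1$ with equal probability. Then $\mathsf{ADAPT}=\Theta(\sqrt n)$. A relaxation based on mean sizes predicts $n$, while replacing the negative outcomes by zero predicts $O(1)$.

We prove a constant adaptivity gap for arbitrary signed distributions that satisfy

$$\Pr(S_j\le B)\ge\tfrac12\quad\text{and}\quad \mathbb E\min(S_j,B)\ge0\qquad\text{for all }j. \tag{1.2}$$

The first condition holds whenever each item alone satisfies (1.1). The second says that the mean truncated size of [6] is nonnegative. Both tails may be unbounded and the variances may be infinite. Our results are as follows.

- Under (1.2), some list earns at least $\mathsf{ADAPT}/2000$, even if it is stopped as soon as the load exceeds $B/2$. For finite supports it can be computed in deterministic polynomial time (Theorem 3.3). For fixed $\rho$, this gives a constant-factor approximation of $\mathsf{ADAPT}_\rho$ that relaxes neither the capacity nor the overflow probability (Corollary 3.4).
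- If the second condition is dropped, the gap can be $n^{1-\epsilon}$, even when all untruncated means are positive (Proposition 2.2).
- For fixed $\rho$ and individually feasible normal items with nonnegative means, $\mathsf{ADAPT}_\rho$ is within constant factors of an explicit convex program (Theorem 4.3). It lies between $\Omega(1)$ and $O(\sqrt{\log n})$ times the conic relaxation of (1.1). Its worst-case ratio to the best fixed set is $\Theta(\sqrt n)$.

Goyal and Ravi set the conic relaxation aside because its integrality gap is $\Omega(\sqrt n)$. The last result shows that a sequential planner can collect this extra profit, up to a constant factor. We have not optimized the constants, and we do not obtain an approximation scheme for the adaptive problem.

The main difficulty is that the remaining capacity can grow. It reaches $uB$ with probability $O(1/u)$, and each of logarithmically many scales $u$ may contribute a comparable share of the profit. We therefore give each item a different effective size at each scale and impose one knapsack constraint per scale.

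Work on choosing a fixed set includes that of Kleinberg, Rabani and Tardos [11] and De [5], and, for normal sizes, Shabtai, Raz and Shavitt [15] and Kim and Lee [10]. For the adaptive problem with nonnegative sizes, Bhalgat, Goel and Khanna [3] and Li and Yuan [13] give approximation schemes that use extra capacity, and Ma [14] gives a $(2+\epsilon)$-approximation. Barak and Talgam-Cohen [2] study limited adaptivity. Kumar and Kleinberg [12] allow replenishment in bandits with knapsacks, where actions can be repeated and the guarantees are additive. We know of no earlier constant-factor result for signed items that can each be used once.

Several of our tools come from earlier work. Bounding a policy by supermartingales is classical in gambling theory [7] and underlies [6]. Exponential effective sizes appear in [11], and linear programs with several truncation levels appear in [9,14]. Attenuating an item by the probability of reaching it is an idea used by Alaei [1] and Ma [14].

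## 2. Sequential formulation

Write $p_{\max}=\max_jp_j$ and $w^+=\max(w,0)$. The *cautious run* of a list starts its items in order and stops as soon as the load exceeds $B/2$. It earns no more than running the same list until overflow, but its risk is easier to control.

**Lemma 2.1.** *Suppose that $\Pr(S_j>w+B/2)\le\eta\Pr(S_j>w)$ for all $j$ and all $w\ge0$. Then the cautious run of any list overflows with probability at most $\eta$.*

**Proof.** An item $j$ started at load $B/2-w$ takes the load above $B/2$ if $S_j>w$, and overflows if $S_j>w+B/2$. Condition on $w$, apply the hypothesis, and sum over the list. The first event happens at most once in a run. ∎

We may take $\eta=0$ if no size exceeds $B/2$. For normal sizes with nonnegative means we may take $\eta=2\max_j\Pr(S_j>B/2)$, because the normal tail function is log-concave.

**Large adaptivity gap example.** If every item fits with probability at least $1/2$, the most profitable item alone earns at least $\mathsf{ADAPT}/(2n)$. Without a further assumption, lists can do little better.

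**Proposition 2.2.** *For every $\epsilon>0$ there are arbitrarily large instances with $\Pr(S_j\le B)\ge1/2$ and $\mathbb ES_j>0$ for all $j$ in which every list earns at most $n^{-1+\epsilon}\,\mathsf{ADAPT}$.*

**Proof.** Fix an integer $C\ge2$ and let $t$ be a large integer. Put

$$q=t^{-C},\quad \theta=C/t,\quad m=t^{C+1},\quad n=(t+1)m,\quad M=2n,\quad B=M^2.$$

There are classes $1,\dots,t+1$ with $m$ items each. An item of class $i\le t$ has no profit, and its size is

- a *gain* $-M^{2i+2}$ with probability $q$;
- a *toll* $M^{2i-1}$ with probability $1/4$;
- a *disaster* $D$ with probability $4\theta q$;
- zero otherwise.

Here $D\ge M^{2t+3}$ is large enough to make all means positive. An item of class $t+1$ has profit 1. Its size is a toll $M^{2t+1}$ with probability $1/4$ and zero otherwise.

The *level* is the highest class that has produced a gain, or 0 if none has. At level $l$ the remaining capacity is less than $M^{2l+3}$. Hence a disaster always overflows, and so does a toll of class at least $l+2$.

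Consider the policy that, for $i=1,\dots,t$, starts items of class $i$ until one gives a gain, and finally starts all of class $t+1$. It enters class $i$ with remaining capacity at least $M^{2i}$, which covers all tolls of that class. It therefore passes each of the first $t$ classes with probability at least $(1-e^{-t})/(1+4\theta)$. Thus $\mathsf{ADAPT}\ge e^{-4C}m/2$.

Now fix a list and let $r=\lceil4C\ln t\rceil$, so that $(3/4)^r\le q$. We may assume that the list has more than $r$ items of class $t+1$, since otherwise it earns at most $r$. For $i\le t$, let $R_i$ be its first $r$ items of class greater than $i$. Let $N_i$ be the items of class $i$ that precede the last member of $R_i$. Except with probability $t(r+1)q$, every $R_i$ contains a toll and no gain.

Suppose this happens and the list earns more than $r$. Then it passes all of $R_1,\dots,R_t$ without overflow. The toll in $R_i$ must be paid at level at least $i$. So each $N_i$ contains a gain and no disaster.

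These $t$ events are independent. With $k=|N_i|$ and $y=(1-q-4\theta q)^k\ge e^{-4qk}$, the $i$th has probability

$$(1-4\theta q)^k-y\ \le\ y^\theta-y\ \le\ \theta^\theta.$$

The last step holds because $y^\theta-y$ is largest at $y=\theta^{1/(1-\theta)}$. The list therefore earns at most

$$r+m\big(t(r+1)q+\theta^{\theta t}\big)=O(t^2\log t).$$

The gap is $\Omega(t^{C-1}/\log t)$, and $n\le2t^{C+2}$. Taking $C$ large proves the claim. ∎

## 3. Parametric LP relaxation

In this section we assume (1.2) and scale so that $B=1$. Let $Y_j=\min(S_j,1)$. For $L>0$ and $u\ge0$, define

$$c_j(L)=L\big(\mathbb Ee^{Y_j/L}-1\big),\qquad d_j(u)=\mathbb E\min\big((S_j-1)^+,u\big).$$

The first quantity is the effective size of item $j$ at scale $L$, and it satisfies $c_j(L)\ge\mathbb EY_j\ge0$. The second accounts for the part of $S_j$ removed by truncation. It is concave and nondecreasing in $u$, with $d_j(0)=0$.

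We use the potentials $\psi_L(w)=L(1-e^{-w/L})$ for $w\ge0$. Since $(w-S_j)^+=w-\min(S_j,w)$, the expected drop in potential caused by item $j$ is

$$\Delta_j(w,L):=\psi_L(w)-\mathbb E\psi_L\big((w-S_j)^+\big)=Le^{-w/L}\big(\mathbb Ee^{\min(S_j,w)/L}-1\big).$$

It satisfies

$$\Delta_j(w,L)\ge e^{-w/L}c_j(L)\qquad(w\ge1), \tag{3.1}$$

$$\Delta_j(w,L)\le c_j(L)+d_j(w)\qquad(w\ge0). \tag{3.2}$$

Inequality (3.1) holds because $\min(S_j,w)\ge Y_j$ for $w\ge 1$. For (3.2), note that $\min(S_j,w)>Y_j$ only if both $S_j$ and $w$ exceed 1. The mean value theorem thus gives

$$e^{\min(S_j,w)/L}-e^{Y_j/L}\le L^{-1}e^{w/L}\min\big((S_j-1)^+,w\big).$$

Taking expectations and using $c_j(L)\ge0$ yields (3.2).

Let $U=\{1,2,4,\dots,2^K\}$, where $K=\lceil\log_2n\rceil$. Our relaxation has variables $x_{ju}\ge0$ for $j\in[n]$ and $u\in U$. It maximizes $\sum_{j,u}p_jx_{ju}$ subject to

$$\sum_u u\,x_{ju}\le2\qquad(j\in[n]), \tag{3.3}$$

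$$\sum_j\sum_u d_j(u)\,x_{ju}\le3, \tag{3.4}$$

$$\sum_j\sum_{u\le v}\hat c_j(2v)\,x_{ju}\le6\qquad(v\in U). \tag{3.5}$$

Here $\hat c_j(2v)$ is any rational number between $c_j(2v)$ and $c_j(2v)+1/(2n)$. Let $\mathsf{LP}$ be the optimal value. The algorithm is given in Fig. 1.

> **Algorithm $\mathcal A$.**
>
> 1. Solve the LP. Put $x_j=\sum_ux_{ju}$ and discard the items with $x_j=0$.
> 2. Put $y_j=x_j/4$. Choose a median scale $u_j\in U$, so that $\sum_{u\le u_j}x_{ju}$ and $\sum_{u\ge u_j}x_{ju}$ are both at least $x_j/2$.
> 3. Order the items by nondecreasing $u_j$.
> 4. Return the list given by Lemma 3.2.

**Fig. 1.** Algorithm $\mathcal A$ for signed item sizes.

We first show that the LP bounds every policy.

**Lemma 3.1.** $\mathsf{ADAPT}\le\mathsf{LP}+p_{\max}$.

**Proof.** Fix a policy and let $\Lambda_t$ be its load after $t$ steps, kept constant once the process ends. Put $Z_t=(2-\Lambda_t)^+$. An item is started only at load at most 1, that is, at a value $Z\ge1$. Starting item $j$ changes $Z$ to $(Z-S_j)^+$. The expected decrease is $\mathbb E\min(S_j,Z)\ge\mathbb EY_j\ge0$. So $Z_t$ is a nonnegative supermartingale with $Z_0=2$.

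Let $Z^{(j)}$ be its value just before $j$ is started, and let $Z^{(j)}=0$ if $j$ is never started. Optional stopping gives $\mathbb EZ^{(j)}\le2$. Hence

$$x_{ju}=\Pr\big(u\le Z^{(j)}<2u\big)$$

satisfies (3.3).

Next consider $(3-\Lambda_t)^+$. When $j$ is started at value $Z$, this process decreases in expectation by

$$\mathbb E\min(S_j,Z+1)=\mathbb EY_j+d_j(Z)\ge d_j(Z).$$

Its total expected decrease is at most 3. Since $d_j$ is nonnegative and nondecreasing, (3.4) follows.

Finally, fix $v\in U$ and consider $\psi_{2v}(Z_t)$, which is nonnegative and starts at a value at most 2. By (3.1), every step has a nonnegative expected decrease. Starting $j$ at $Z<2v$ gives an expected decrease of at least $c_j(2v)/e$. Therefore

$$\sum_j\sum_{u\le v}c_j(2v)\,x_{ju}\le2e.$$

Rounding the coefficients adds at most $1/2$, so (3.5) holds.

The only starts not counted by $x$ are those with $Z^{(j)}\ge2^{K+1}$. For each $j$ this has probability at most $1/n$, by Markov's inequality. Together these starts contribute at most $p_{\max}$. ∎

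The next lemma is the rounding step. For each item it uses the potential at that item's own scale to show that the run is still going with sufficient probability.

**Lemma 3.2.** *Suppose that items $1,\dots,m$ have scales $1\le u_1\le\dots\le u_m$ and weights $y_j>0$ such that, for all $j$,*

$$y_ju_j\le1,\qquad\sum_iy_id_i(u_i)\le\tfrac32,\qquad\sum_{i<j}y_ic_i(2u_j)\le3. \tag{3.6}$$

*Then the cautious run of some list earns at least*

$$\max\Big\{\frac1{480}\sum_jp_jy_j,\ \frac{p_{\max}}2\Big\}.$$

*For rational data and explicitly given finite supports, the list can be found in time polynomial in the input size and $u_m$.*

**Proof.** We keep item $j$ independently with a probability $q_j$ and run the kept items cautiously, in order. Let $A_j$ be the event that the load has not exceeded $1/2$ before position $j$. Its probability $s_j$ depends only on $q_1,\dots,q_{j-1}$. We show by induction that the $q_j$ can be chosen so that

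$$s_j\ge\frac1{10u_j}\qquad\text{and}\qquad\frac{y_j}{120}\le q_js_j\le\frac{y_j}{110}. \tag{3.7}$$

Note that $q_js_j$ is the probability that $j$ is started.

On $A_i$, let $W_i$ be $1/2$ minus the load before position $i$. Off $A_i$, let $W_i=0$. Then $W_{i+1}=(W_i-S_i)^+$ if $i$ is started, and $W_{i+1}=W_i$ otherwise. The process $(3/2-\text{load})^+$ is at least 1 whenever an item is started. As in Lemma 3.1, it is a supermartingale, and so $\mathbb EW_i\le3/2$.

Assume (3.7) for all $i<j$. For these $i$, Jensen's inequality and the concavity of $d_i$ give

$$\mathbb E[d_i(W_i)\mid A_i]\le d_i\Big(\frac3{2s_i}\Big)\le d_i(15u_i)\le15\,d_i(u_i). \tag{3.8}$$

Take $L=2u_j\ge2$, so that $\psi_L(1/2)\ge\psi_2(1/2)>0.44$. By (3.2), (3.8) and (3.6),

$$\mathbb E\psi_L(W_j)\ \ge\ \psi_L(\tfrac12)-\sum_{i<j}q_is_i\big(c_i(L)+15d_i(u_i)\big)\ \ge\ 0.44-\frac{3+22.5}{110}\ >\ \frac15.$$

On the other hand, $\psi_L\le L$ and $\psi_L(0)=0$, so $\mathbb E\psi_L(W_j)\le Ls_j$. Hence $s_j\ge1/(10u_j)$. Since $y_j\le1/u_j$, some $q_j\le1$ satisfies the second part of (3.7). This completes the induction.

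The started items thus have expected total profit at least $G=\sum_jp_jy_j/120$. By averaging, the same holds for some fixed sublist. We show below how to compute a sublist for which this expectation is at least $G-p_{\max}/2$. Only the last started item can overflow, so that sublist earns at least $G-3p_{\max}/2$.

If $G\ge2p_{\max}$, we return it. Otherwise we return the most profitable item alone, which earns at least $p_{\max}/2$ by (1.2). In both cases the profit is at least $\max\{G/4,\ p_{\max}/2\}$.

It remains to describe the computation. Let the state be $W_i$ on $A_i$ and $-\infty$ otherwise. For a fixed outcome of the coin and of $S_i$, the next state is a nondecreasing function of the current one. A step therefore does not increase the Kolmogorov distance between two laws of the state.

We propagate the law and, after each step, replace it by the uniform law on $N$ equally spaced quantiles. Each replacement adds an error of at most $1/N$. The finite atoms are $1/2$ minus sums of at most $n$ support points, so they have polynomial length. For any vector $q$, this estimates every $s_j$ within $n/N$.

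With $N$ polynomial in $n$ and $u_m$, the estimates $\hat s_j$ in the induction are within 3% of $s_j$. Then $q_j=y_j/(115\hat s_j)$ satisfies (3.7). The function $\sum_jp_jq_js_j$ is multilinear in $q$, and we can evaluate it within $n^2p_{\max}/N$. Setting the $q_j$ to 0 or 1 one at a time, always with the better estimate, loses at most $2n^3p_{\max}/N$. This is at most $p_{\max}/2$ for $N\ge4n^3$. ∎

**Theorem 3.3.** *For independent real-valued sizes satisfying (1.2), there is a list whose cautious run earns at least $\mathsf{ADAPT}/2000$. For rational data and explicitly given finite supports, Algorithm $\mathcal A$ finds one in deterministic polynomial time.*

**Proof.** By the choice of $u_j$, the LP solution gives item $j$ mass at least $2y_j$ on the scales $u\ge u_j$. Hence (3.3) and (3.4) imply the first two conditions of (3.6).

For $i<j$ we have $u_i\le u_j$, so item $i$ has mass at least $2y_i$ on the scales $u\le u_j$. Constraint (3.5) with $v=u_j$ then implies the third condition.

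Let $P$ be the expected profit of the cautious run of the returned list. Lemmas 3.1 and 3.2 give

$$\mathsf{ADAPT}\le4\sum_jp_jy_j+p_{\max}\le1920P+2P.$$

The LP has $O(n\log n)$ variables and $u_m\le2n$, so the running time is polynomial. ∎

**Corollary 3.4.** *Assume (1.2). Running this list cautiously with probability $1-\rho$, and doing nothing otherwise, overflows with probability at most $1-\rho$ and earns at least $(1-\rho)\mathsf{ADAPT}_\rho/2000$. If the hypothesis of Lemma 2.1 holds with $\eta\le1-\rho$, neither the coin nor the factor $1-\rho$ is needed.*

**Proof.** Combine Theorem 3.3 and Lemma 2.1 with $\mathsf{ADAPT}_\rho\le\mathsf{ADAPT}$. ∎

## 4. Normal sizes and the conic relaxation

Fix $\rho\in(1/2,1)$, let $z>0$ be the standard normal $\rho$-quantile, and keep $B=1$. Let $S_j$ be normal with mean $a_j\ge0$ and standard deviation $\sigma_j$. We assume that each item alone satisfies (1.1), which means $a_j+z\sigma_j\le1$. With $R=\lceil1/z\rceil$, we have $a_j,\sigma_j\le R$. The truncated means may be negative here, so Theorem 3.3 does not apply directly.

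Let $\mathsf{OPT}$ be the largest profit of a set satisfying (1.1). The conic relaxation studied in [8] is

$$\mathsf{CONIC}=\max\Big\{p\cdot x\ :\ a\cdot x+z\Big(\sum_j\sigma_j^2x_j^2\Big)^{1/2}\le1,\ x\in[0,1]^n\Big\}.$$

Put $V(T)=\sum_{j\in T}\sigma_j^2$. For $x\ge0$, define the weighted weak $\ell_2$ norm

$$\|x\|_*=\max_{T:\,V(T)>0}\ \frac{\sum_{j\in T}\sigma_j^2x_j}{\sqrt{V(T)}},$$

with $\|x\|_*=0$ if all variances vanish. The corresponding relaxation is

$$\mathsf{WEAK}=\max\big\{p\cdot x\ :\ a\cdot x+z\|x\|_*\le1,\ x\in[0,1]^n\big\}. \tag{4.1}$$

The two norms agree on 0–1 vectors. By the Cauchy–Schwarz inequality, $\mathsf{OPT}\le\mathsf{CONIC}\le\mathsf{WEAK}$.

The maximum defining $\|x\|_*$ is attained at a prefix of the items in decreasing order of $x_j$. Indeed, the numerator is at most the concave piecewise linear function of $V$ that interpolates the prefixes. On each piece the ratio has the form $(\alpha+\beta V)/\sqrt V$ with $\alpha,\beta\ge0$, which is convex in $\sqrt V$. Thus (4.1) can be separated by sorting, and the ellipsoid method solves it within a factor 2 in polynomial time.

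For the upper bound we use Burkholder's weak-type inequality [4]. If a finite martingale starts at 0, ends at $M$, and has sum of squared increments $Q$, then

$$\Pr(Q>t)\le3\,\mathbb E|M|/\sqrt t\qquad\text{for all }t>0.$$

**Lemma 4.1.** $\mathsf{ADAPT}\le(3+72z)R\cdot\mathsf{WEAK}$.

**Proof.** Fix a policy. Let $x_j$ be the probability that it starts $j$, and let $\Lambda$ be its final load, including an overflowing item. For $w\ge0$ we have

$$\mathbb E(S_j-w)^+\le(a_j+\sigma_j)\Pr(S_j>w).$$

For $w\ge a_j$ this holds because the mean excess of a normal variable decreases with the threshold. For $w<a_j$ it holds because $\mathbb E[S_j\mid S_j>w]\le a_j+\sigma_j$.

Overflow happens at most once, so $\mathbb E\Lambda^+\le1+2R\le3R$. The decision to start $j$ is independent of $S_j$. Hence $a\cdot x=\mathbb E\Lambda\le3R$.

Let $\xi_j=S_j-a_j$. The partial sums of $\xi_j$ over the started items form a martingale. Its final value $M$ has mean zero and satisfies $M\le\Lambda$. Therefore $\mathbb E|M|=2\,\mathbb EM^+\le6R$.

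For any set $T$, the sum of $\min(\xi_j^2,\sigma_j^2)$ over the started items of $T$ is at most $\min(Q,V(T))$. Also,

$$\mathbb E\min(\xi_j^2,\sigma_j^2)=\Big(1-\sqrt{2/(\pi e)}\Big)\sigma_j^2\ge\sigma_j^2/2.$$

Burkholder's inequality now gives

$$\frac12\sum_{j\in T}\sigma_j^2x_j\le\int_0^{V(T)}\Pr(Q>t)\,dt\le36R\sqrt{V(T)}.$$

Thus $\|x\|_*\le72R$, and $x/((3+72z)R)$ is feasible for (4.1). The policy earns at most $p\cdot x$. ∎

**Lemma 4.2.** *The cautious run of some list earns at least $\mathsf{WEAK}/(960R+4)$. For rational data, the list can be found in polynomial time.*

**Proof.** We use Lemma 3.2 without truncation, taking

$$c_j(L)=L\big(\mathbb Ee^{S_j/L}-1\big)\ge0,\qquad d_j\equiv0.$$

Inequality (3.2) still holds, because $\min(S_j,w)\le S_j$. Inequality (3.8) becomes trivial, so the bound on $\mathbb EW_i$ is not needed. The proof of Lemma 3.2 used the truncated means nowhere else, and $\Pr(S_j\le1)\ge1/2$ still holds.

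To estimate the $s_j$, replace each normal law by a finite one within Kolmogorov distance $1/N$. The next state is monotone in the size, so this adds at most $1/N$ to the error of each step.

Take $x$ feasible for (4.1) with $p\cdot x\ge\mathsf{WEAK}/2$. Discard the items with $x_j<1/n$, which loses at most $p_{\max}$. Order the others by decreasing $x_j$, and put $y_j=x_j/R$ and $u_j=R/x_j\le Rn$. The first two conditions of (3.6) are immediate.

For the third, let $T=\{1,\dots,j\}$. Since $\|x\|_*\le R$,

$$x_jV(T)\le\sum_{i\le j}\sigma_i^2x_i\le R\sqrt{V(T)}.$$

Hence $\sqrt{V(T)}\le R/x_j$ and $\sum_{i\le j}\sigma_i^2x_i\le R^2/x_j$.

With $L=2u_j\ge2R$, the exponent in $\mathbb Ee^{S_i/L}=e^{a_i/L+\sigma_i^2/(2L^2)}$ is at most 1. It follows that $c_i(L)\le2a_i+\sigma_i^2/L$, and so

$$\sum_{i<j}y_ic_i(L)\le\frac2R+\frac{R^2/x_j}{RL}=\frac2R+\frac12\le3.$$

If $P$ is the expected profit given by Lemma 3.2, then

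$$\mathsf{WEAK}/2\le R\sum_jp_jy_j+p_{\max}\le(480R+2)P.\qquad∎$$

**Theorem 4.3.** *Fix $\rho\in(1/2,1)$. Suppose that the sizes are independent and normal with nonnegative means, and that each item alone satisfies (1.1). Then, with constants depending only on $\rho$,*

$$\mathsf{ADAPT}_\rho=\Theta(\mathsf{ADAPT})=\Theta(\mathsf{WEAK}).$$

*For rational data, a randomized policy that earns $\Omega(\mathsf{ADAPT})$ and overflows with probability at most $1-\rho$ can be found in polynomial time. Moreover,*

$$\mathsf{CONIC}\le\mathsf{WEAK}\le\big(1+2\sqrt{1+\log_2n}\big)\,\mathsf{CONIC},\qquad\mathsf{WEAK}\le(4+8\sqrt n)\,\mathsf{OPT},$$

*and both upper bounds are tight up to constant factors.*

**Proof.** Run the list of Lemma 4.2 cautiously with probability $1-\rho$. Together with Lemma 4.1, this proves the first two statements. By Lemma 2.1, the coin can be omitted if $\Pr(S_j>B/2)\le(1-\rho)/2$ for all $j$.

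Let $x$ be optimal for (4.1). Setting the coordinates below $1/n$ to zero loses at most $p_{\max}\le\mathsf{CONIC}$. The other coordinates fall into at most $1+\log_2n$ groups $T_k$, where $2^{-k-1}<x_j\le2^{-k}$ on $T_k$. Each group satisfies $2^{-k-1}\sqrt{V(T_k)}\le\|x\|_*$, and hence

$$\sum_{j\in T_k}\sigma_j^2x_j^2\le4\|x\|_*^2.$$

Dividing the remaining vector by $2\sqrt{1+\log_2n}$ makes it feasible for the conic relaxation. This proves the first upper bound.

For the second, put $\omega_j=2a_j+4z^2\sigma_j^2$. Every set of total $\omega$-weight at most 1 satisfies (1.1). Taking $T=[n]$ in the definition of $\|x\|_*$ gives $z^2\sum_j\sigma_j^2x_j\le\sqrt n$, so $\omega\cdot x\le2+4\sqrt n$. The fractional knapsack problem with weights $\omega$ and capacity 1 therefore has value at least $\mathsf{WEAK}/(2+4\sqrt n)$. A basic optimal solution has at most one fractional variable, so this value is at most $2\,\mathsf{OPT}$.

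For tightness, let $a_j=0$ and $\sigma_j=1/z$ for all $j$. With unit profits, $\mathsf{OPT}=1$ and $\mathsf{WEAK}\ge\mathsf{CONIC}=\sqrt n$. With $p_j=1/\sqrt j$, the vector $x_j=1/(2\sqrt j)$ is feasible for (4.1). Writing $H_n=\sum_{j\le n}1/j$, we get $\mathsf{WEAK}\ge H_n/2$, while the Cauchy–Schwarz inequality gives $\mathsf{CONIC}\le\sqrt{H_n}$. ∎

The integrality gap instance of [8] has $p_j=\sigma_j=1$, $a_j=1/\sqrt n$, $B=3$ and $\rho=0.95$. No feasible set in it earns more than 3. By Theorem 4.3, a sequential policy with the same capacity and reliability earns $\Theta(\sqrt n)$ in expectation.
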